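# A Superpolynomial Lower Bound for the Complementarity Active-Set Algorithm under Every Pivot Rule and Sparsity-Preserving Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract** The complementarity active-set algorithm finds a strongly stationary point of a nondegenerate mathematical program with equilibrium constraints (MPEC) in finitely many iterations. We show that small sparsity-preserving perturbations of the data do not make this number polynomial, whichever pivot rule is used. For infinitely many $n$, an MPEC is constructed with $n$ complementary pairs, a linear objective, a well-conditioned positive definite lower-level matrix, upper-level variables in a box, and data in $[-1,1]$. Let its costs, right-hand sides and nonzero matrix entries be changed arbitrarily by at most $n^{-11}$. If the resulting problem is nondegenerate, as is almost always the case, then every run that starts at a vertex of the box takes at least $2^{\sqrt n/19}$ iterations. The same bound holds for methods that minimize over one complementary branch per iteration. The proof forces the algorithm to measure the perturbation and cancel it.

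**Keywords** Mathematical program with equilibrium constraints · Complementarity · Active-set algorithm · Pivot rules · Smoothed analysis

## 1 Introduction

In a mathematical program with equilibrium constraints (MPEC), some variables must solve a complementarity problem whose data depend on the others [1]. We consider the linear case

$$\text{(MPEC)}\quad \min\quad c^Tx,\qquad x=(w,z,y), \tag{1a}$$

$$\text{s.t.}\quad w=q+Mz+Ny,\qquad y\in K_y=\{y\ge0: Ay=b\}, \tag{1b}$$

$$z\ge0,\qquad w\ge0,\qquad z^Tw=0, \tag{1c}$$

where $z,w\in\mathbb R^n$. Júdice, Sherali, Ribeiro and Faustino [2], following Scholtes [3], proposed a complementarity active-set algorithm (CASET) that decreases the objective without ever violating (1c). They proved finite termination at a strongly stationary point under nondegeneracy, and reported iteration counts of the order of $n$. Related methods appear in [4–6]. It is natural to ask whether some pivot rule explains such counts, at least for well-conditioned problems with generic data.

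For exactly specified data, the known results are negative. Complementary pivoting can take exponentially many steps [7], and active-set methods for nonlinear objectives can do so under every pivot rule [8, 9]. Finding a local solution of a bilevel linear program is NP-hard [10].

In linear programming, however, bad examples are fragile. Spielman and Teng [11] showed that a suitable simplex method takes polynomially many expected steps after a small Gaussian perturbation. Under scaling assumptions, polynomial bounds are also available when the constraint matrix is not perturbed [12, 13].

The standard bad examples for MPECs look just as fragile. They produce exponentially many pieces by folding an interval repeatedly [7, 14]. If the folds shrink geometrically, a perturbation of the right-hand side misaligns them (compare [15]). If they do not shrink, some variables move exponentially fast, and a perturbation of their costs spoils the descent.

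The purpose of this paper is to show that no pivot rule makes CASET polynomial when the costs, the right-hand sides and the nonzero matrix entries are perturbed. In our example, each descent path must first determine the errors in certain equations by binary search, storing the digits in upper-level variables. These digits cancel the errors to exponential accuracy. The folds are then aligned, and the path must traverse all of them. The correction mechanism imitates the successive-approximation converters of electronics.

The closest earlier result known to us is due to Michel and Scott [16]. They show that the 3-FLIP search for Max-Cut can take $2^{\Omega(\sqrt n)}$ steps after a random perturbation, so that *some* improving sequence is long. We prove that *all* improving sequences from all vertices of $K_y$ are long, for almost every perturbation within an inverse-polynomial radius.

The algorithm and the main theorem are stated in Sect. 2. The problem is constructed in Sect. 3 and analyzed in Sect. 4. Consequences and limitations are discussed in Sect. 5.

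## 2 Complementarity Active-Set Algorithm and Perturbations

We use the hypothesis of [2], required at all feasible points.

**Nondegeneracy Assumption** At every feasible point of (1), the equations in (1b) and the active nonnegativity constraints are linearly independent.

If this fails at $x$, the columns of the positive components of $x$ span a proper subspace containing $(q,b)$. There are finitely many such subspaces. Hence, for fixed matrices, the assumption holds for almost all $(q,b)$.

A *vertex* of (1) is a feasible point with as many active constraints as variables. For a linear objective, CASET with an arbitrary pivot rule takes the following form.

**Algorithm CASET**

Step 0. Choose a vertex $y$ of $K_y$ and find $z,w$ satisfying (1b) and (1c).

Step 1. *Optimality test.* Call an active constraint *eligible* if it is $y_i=0$, or if it is $z_i=0$ or $w_i=0$ for a pair with $z_i=w_i=0$. If no eligible constraint has a negative multiplier, stop. The point is then strongly stationary [2, 17].

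Step 2. *Pivot.* Release any eligible constraint with a negative multiplier. Move along the line defined by the other active constraints until a positive variable becomes zero. Return to Step 1.

The segment obtained by releasing an eligible constraint is an *edge*, and the multiplier is the slope of the objective along it. An edge is *improving* if this slope is negative and *ascending* if it is positive. In [2] the most negative multiplier is selected. Here the choices in Steps 0 and 2 are unrestricted and may use full knowledge of the data.

A perturbation of (1) is called *admissible* if it changes each entry of $c,q,b$, and each nonzero entry of $M,N,A$, by at most $n^{-11}$, and leaves the zero entries of these matrices unchanged.

**Theorem 2.1** *For every sufficiently large $k$, there is a problem* (1) *with $n=330k^2+3k+5$ complementary pairs, at most $n$ upper-level variables, a box $K_y$ written with slack variables, and all data in $[-1,1]$, such that the following holds after any admissible perturbation.*

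(i) *$\|M-I\|_2\le 3/4$, so that $M$ is positive definite.*

(ii) *If the nondegeneracy assumption holds, then every run of* CASET*, from any vertex of $K_y$ and with any pivot rule, makes at least $2^{k-1}\ge 2^{\sqrt n/19}$ pivots.*

## 3 Construction of the Problem

### 3.1 Piecewise Linear Form

We describe the lower level as a list of $n$ *units*. Unit $i$ has an *argument*, which is an affine function of $y$ and of the outputs of earlier units. Its *output* $z_i$ is the positive part of the argument, and $w_i$ is the negative part. These relations have the form (1b), (1c), with $M$ unit lower triangular, and determine $z,w$ uniquely from $y$. The coefficients of an argument, other than its constant term, are its *weights*.

The box has coordinates $y_0,\dots,y_L$, each with lower bound zero and with a slack variable for its upper bound. The *switching functions* are the $n$ arguments, the $L+1$ coordinates and their slacks.

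**Lemma 3.1** *Under the nondegeneracy assumption, at most $L+1$ switching functions vanish at any point, with equality exactly at the vertices. An edge leaves a vertex by keeping $L$ of them zero and making the remaining one positive or, if it is an argument, possibly negative. Each such choice gives exactly one edge, which ends when a further switching function vanishes.*

*Proof* There are $2n+2(L+1)$ variables and $n+L+1$ equations. If $j$ switching functions vanish, then $n+j$ nonnegativity constraints are active. This gives the first statement. Releasing $z_i=0$ or $w_i=0$ makes a zero argument positive or negative, respectively. After any release, the remaining active constraints define a line. □

### 3.2 Units and Objective Function

Write $[a]^+=\max\{a,0\}$ and set

$$B=15k,\qquad L=2kB,\qquad T=5L+4,\qquad \delta=10^{-4}.$$

The box is given by $0\le y_0\le 2T$ and $0\le y_\nu\le2$ for $\nu=1,\dots,L$.

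*Clock.* The first two units are

$$e_0=[y_0-T]^+,\qquad t=[1+y_0-2e_0]^+ .$$

Thus $t=1$ at both bounds of $y_0$, and $t=T+1$ halfway between them.

*Stages.* For $\nu=1,\dots,L$, put $\tau=t-5\nu+3$ and $v=y_\nu-1$. Stage $\nu$ consists of the following ten units, whose index $\nu$ is omitted when it is clear:

$$g_1=[\tau]^+,\qquad g_2=[3/2-\tau]^+,\qquad g_3=[3-\tau]^+, \tag{2a}$$

$$r=[1+3\tau-4g_1-v]^+,\qquad s=[1+3\tau-4g_1+v]^+, \tag{2b}$$

$$h=[v-100g_2]^+,\qquad a^\pm=[1\mp2v+100g_3]^+,\qquad \omega^\pm=[1-a^\pm]^+. \tag{2c}$$

The stage operates while $-1\le\tau\le4$. The units $r,s$ test a sign, $h$ holds the result in $v$, and $\omega^\pm$ report it. For $p=1,\dots,2k$ and $i=1,\dots,B$, let $\nu(p,i)=(p-1)B+i$.

*Ladders.* For each $p$ and for $i=B,\dots,1$, define

$$\ell_{p,i}=\Big[2+\tfrac23\ell_{p,i+1}+\omega^-_{\nu(p,i)}-\omega^+_{\nu(p,i)}\Big]^+, \tag{3}$$

where $\ell_{p,B+1}$ stands for the constant $6$.

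*Final signals.* With $\theta=t-5L-1$, define

$$e_1=[2-\theta]^+,\qquad e_2=[1-e_1]^+,\qquad e_3=[\theta-3]^+,$$

$$d_j=[1+(d_{j-1}-1)/400]^+,\quad j=1,\dots,k,$$

where $d_0$ stands for $1+e_2$.

*Core.* For $p=1,\dots,2k$ and $j=\lceil p/2\rceil$, core unit $p$ has the argument

$$u_p=\delta(\ell_{p,1}-5)+\sum_{i=1}^B\big(r_{\nu(p,i)}-s_{\nu(p,i)}\big)+(-1)^p\Big(\frac{G_{j-1}}{100}-2\delta(d_j-1)\Big), \tag{4}$$

where $G_0=\delta e_3$ and $G_j=[u_{2j-1}]^++[u_{2j}]^+$.

The number of units is $n=11L+3k+5=330k^2+3k+5$, and there are $O(n)$ nonzero weights. The objective function is

$$-3t+2\sum_{p=1}^{2k}|u_p|+\frac15\sum_{\nu=1}^L(v_\nu-2h_\nu). \tag{5}$$

Up to a constant it is linear in $(w,z,y)$, because $|u_p|$ is the sum of the two variables of core unit $p$.

### 3.3 Scaling and Effect of a Perturbation

Assign a rank $\rho$ to each unit as follows.

| Rank | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
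|---|---|---|---|---|---|---|---|
| Units | $e_0$ | $t$ | $g_1,g_2,g_3,e_1,e_3$ | $r,s,h,a^\pm,e_2$ | $\omega^\pm$ | $\ell_{p,i},d_j$ | core |

The problem of Theorem 2.1 is obtained by multiplying both variables of a unit by $n^{-2-\rho}$, the upper-level variables by $n^{-1}$, and the objective by $n^{-9}$. For large $k$, all its data lie in $[-1,1]$. Scaling changes neither the edges nor the signs of their slopes.

**Lemma 3.2** *After an admissible perturbation, $\|M-I\|_2\le3/4$. In the unscaled variables, the perturbed problem has the form described in Sect.* 3.2*, with each constant term, nonzero weight, cost and upper bound changed by at most $\varepsilon=n^{-2}$. Zero weights remain zero.*

*Proof* The weights between units of equal rank form a block diagonal matrix. Its blocks have norm $2/3$ for the ladders, $1/400$ for the $d_j$, and $1/50$ for the core. Every other weight between units leads to a higher rank and becomes at most $100/n$ in absolute value. These entries and the perturbation together have Frobenius norm $O(n^{-1/2})$, which proves the first statement.

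Undoing the scaling multiplies an error by at most $n^8$, giving at most $n^{-3}$. Now divide each equation by its diagonal entry of $M$, rescale $w$ accordingly, and eliminate the slacks. The diagonal entries of $M$ and the nonzero entries of $A$ are $1+O(n^{-11})$, and all unscaled coefficients are $O(n)$. Hence the errors remain $O(n^{-3})$. □

From now on we use the unscaled variables, and all symbols denote their values in the *perturbed* problem. The notation $o(1)$ refers to $k\to\infty$, uniformly in the perturbation, the point and the indices. We write $a\approx b$ for $a-b=o(1)$. Three consequences of Lemma 3.2 are used repeatedly.

(P1) The units of rank at most four have bounded depth, boundedly many bounded weights, and values $O(n)$. Their arguments therefore differ from the nominal ones by $O(n\varepsilon)=o(1)$. For a given pattern of zero and positive outputs, their gradients also differ by $o(1)$.

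(P2) Since $0\le\omega^\pm\le1+\varepsilon$, (3) gives $|\ell_{p,i}-6|\le3+o(1)$. Thus the arguments of the ladders are always positive, as are those of $t$ and the $d_j$. Consequently $\omega^\pm_{\nu(p,i)}$ enters $u_p$ linearly through the ladder, with coefficient

$$\mp(1+o(1))\,\delta\,(2/3)^{i-1}. \tag{6}$$

Indeed, this coefficient is a product of at most $B+1$ weights, each with relative error $O(\varepsilon)$. Likewise, $e_2$ enters $d_j$ with coefficient $(1+o(1))400^{-j}$.

(P3) In the maximum norm of $y$, each core unit has Lipschitz constant $O(B)$ and each other unit has Lipschitz constant $O(1)$. Hence the perturbed objective $f$ equals (5) plus a function with Lipschitz constant $O(n\varepsilon)=o(1)$.

## 4 Behavior of the Complementarity Active-Set Algorithm

Fix an admissible perturbation satisfying the nondegeneracy assumption, and fix a run of CASET. Until the argument of $e_0$ vanishes, $t$ is an affine function of $y_0$ with slope $\approx\pm1$. We therefore use $t$ as a coordinate in place of $y_0$. Initially $t\approx1$.

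### 4.1 Stages Not in Operation

A stage is *waiting* if $\tau\le-0.9$. It is *finished* if $\tau\ge4$ and its variable $y_\nu$ is at a bound.

**Lemma 4.1** *In a waiting or finished stage, no argument vanishes and $r=s=0$. In a waiting stage, $h=\omega^+=\omega^-=0$. In a finished stage, $h$ and $\omega^\pm$ do not depend on $t$, the output $\omega^{\operatorname{sgn}v}$ is $\approx1$, and the other one is zero.*

*At a vertex, the edge that releases a bound of the variable $y_\nu$ of such a stage moves no other coordinate. It is ascending, unless the stage is waiting and $y_\nu$ is at its upper bound. In that case it is improving, ends at the lower bound, and changes no unit outside the stage.*

*Proof* We apply (P1) to (2). In a waiting stage, for every feasible $v$, the arguments of $g_1,r,s,h,\omega^\pm$ are negative and the others are positive.

In a finished stage, the argument of $g_1$ is positive and those of $g_2,g_3,r,s$ are negative. If $v\approx1$, the arguments of $h,a^+,a^-,\omega^+,\omega^-$ are approximately $1,-1,3,1,-2$. If $v=-1$, they are approximately $-1,3,-1,-2,1$. In particular, the positive output $\omega$ has an input that is identically zero nearby.

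Thus $r,s,\omega^\pm$ are exactly constant under a small change of $y_\nu$, and no unit outside the stage changes. By Lemma 3.1, this change is the edge in question. By (P3), its slope is $\approx1/5$, except in the stated case, where it is $\approx-1/5$. □

We call the exceptional pivot a *reset*. Resets do not affect the stage in operation or the core, so they are ignored below.

### 4.2 Sign Test

The run *enters* stage $\nu$ if it passes through $\tau\approx-1$ along an edge on which $t$ increases and $y_1,\dots,y_L$ are at bounds. It *leaves* the stage if it passes through $\tau=4$ in the same way. Leaving a stage means entering the next one. By Lemma 4.1, the run enters the first stage, since the slope in $t$ at the initial vertex is $\approx-3$.

The next theorem shows that a stage reads the sign of a core argument correctly, however small that argument is.

**Theorem 4.1** *Suppose that the run enters stage $\nu(p,i)$ with $u_p=\beta$ and $|u_1|,\dots,|u_p|\le2\delta$. Then $\beta\ne0$, and the run leaves the stage with $u_1,\dots,u_{p-1}$ unchanged and*

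$$u_p=\beta-\operatorname{sgn}(\beta)\,(1+o(1))\,\delta\,(2/3)^{i-1}. \tag{7}$$

*Every edge at a vertex visited during the stage is improving or ascending.*

*Proof* Write $u=u_p$. The earlier stages are finished and the later ones are waiting. By Lemma 4.1, the run stays in the plane of $t$ and $v$, where $u_1,\dots,u_{p-1}$ are constant. In this plane $L-1$ bounds are active throughout. By Lemma 3.1, at most two further switching functions vanish at any point, and the edges follow their zero curves.

The core is constant on the entering edge. This edge ends at $\tau\approx-2/3$, where the argument of $r$ or $s$ vanishes and a bound of $v$ is active. Hence $\beta$ and $u_1,\dots,u_{p-1}$ are nonzero.

For $p'>p$, we have $\ell_{p',1}\approx6$ and $d_j\approx1$ in (4). Induction on $p'$ gives $0.9\delta\le u_{p'}\le1.1\delta$ whenever $|u|\le2\delta$, and this condition will hold along the whole route. The arguments of $e_0,\dots,e_3$ do not vanish either, because $\theta\le0$. So only $u$, the arguments in (2), and the bounds of $v$ need to be considered.

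A change $du$ alters the later core arguments by a total of at most $0.021|du|$, since each level has two units with weights $\approx\pm1/100$. By (P3), along any edge in the plane,

$$df=-3\,dt+2\,d|u|+\tfrac15(dv-2\,dh)+\eta,\qquad |\eta|\le0.05|du|+o(1)(|dt|+|dv|). \tag{8}$$

Let $R$ and $S$ be the arguments of $r$ and $s$, multiplied by the absolute values of their weights in $u$. For $\tau\le5/2$, the arguments of $a^\pm$ are positive and those of $\omega^\pm$ are negative. We then have the exact identity

$$u=\beta+[R]^+-[S]^+. \tag{9}$$

The rest of the proof follows the run through three parts of the stage.

(a) *The run reaches the curve $u=0$.* For $\tau\le-1/4$, only $R,S,u$ and the bounds of $v$ are relevant. Here $h=0$, and

$$R\approx1+3\tau-v,\qquad S\approx1+3\tau+v$$

are affine coordinates in the plane. Up to relative errors $o(1)$ in the coefficients,

$$-3\,dt+\tfrac15dv=-0.6\,dR-0.4\,dS.$$

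On each edge at the vertices listed below, $dR$ and $dS$ do not have opposite signs. Moreover, either $u$ is constant or $|du|=(1+o(1))\max\{|dR|,|dS|\}$. Thus (8) gives two rules:

- If $u$ is constant, the edge is improving when $R+S$ increases and ascending otherwise.
- If $u$ varies, the edge is improving when $|u|$ decreases and ascending otherwise.

These rules and (9) are preserved by exchanging $R$ with $S$ and changing the signs of $u$ and $\beta$. We may therefore suppose that the run enters with $v=-1$. Its first vertex has $R=0$ and $S\approx-2$.

If $\beta>0$, the run follows $R=0$ to $(R,S)=(0,0)$ and then to $(0,\beta)$.

If $\beta<0$, there are two routes, both ending at $(|\beta|,0)$. One follows $R=0$ to $(0,0)$ and then follows $S=0$. The other follows the bound until $R=|\beta|$ and then follows $u=0$.

At the last vertex of each route, the edge on which $u=0$ and both $R$ and $S$ increase is improving. By (9), every other edge at the listed vertices either increases $|u|$, or keeps $u$ constant and decreases $R+S$. The run must therefore take this edge.

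(b) *The sign of $\beta$ selects the bound of $v$.* Let $\beta>0$. The case $\beta<0$ is the mirror image, except that $h$ remains zero. By (9), the curve $Z$ on which $u=0$ is given by $S=\beta+[R]^+$. Once $g_1$ is positive,

$$R\approx1-\tau-v,\qquad S\approx1-\tau+v .$$

Along $Z$, both quantities now decrease until $R=0$ and $S=\beta$. Afterwards $R$ is negative and $S$ stays equal to $\beta$. In the coordinates $(\tau,v)$, and to within $10^{-3}$, the curve thus runs from $(-1/3,0)$ to $(1,0)$ and then to the upper bound at $(2,1)$.

On $Z$ we have $|dv|\le(1+o(1))\,dt$. Also $dh\ge0$ as $t$ increases. By (8), $f$ strictly decreases along $Z$.

The intermediate vertices on $Z$ are its crossings with the zero lines of $R$ and of the arguments of $g_1,g_2,h$. On the last three lines, $|dt|\le0.011|dv|$ and $|du|\ge0.9|dv|$. On the line $R=0$, we have $|dv|/|dt|\approx1$ and $|du|/|dt|\approx2$. So every edge leaving $Z$ at these vertices satisfies

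$$|du|\ge1.9|dt|,\qquad |du|\ge0.9|dv|.$$

On each such edge, either $h$ or $g_2$ is identically zero, so $|dv-2\,dh|\le(1+o(1))|dv|$. Since the edge starts at $u=0$, (8) yields

$$df\ge\Big(1.95-\frac{3}{1.9}-\frac{0.2}{0.9}-o(1)\Big)|du|>0 .$$

Hence the run follows $Z$ to the upper bound of $v$. For $\beta<0$ it reaches the lower bound.

(c) *The correction is applied.* Again let $\beta>0$. As $t$ increases along the bound, $S$ falls to zero and $u$ returns to $\beta$. The arguments of $\omega^+,a^+,g_3$ then vanish at $\tau\approx2.98,\ 2.99,\ 3$, respectively.

Between the first two of these times, $\omega^+$ rises from zero to its final value $\approx1$. By (6), $u$ moves monotonically to the value (7), and may cross zero once. Where $u$ is constant it is nonzero, since three further switching functions cannot vanish together. In particular, $|u|\le2\delta$ throughout.

On this part of the bound, including a neighborhood of the end of $Z$, we have $|du|\le(1+o(1))|dt|$ and $dh=0$. By (8), the slope of $f$ in $t$ is at most $-0.95+o(1)$. Thus the forward edges are improving and the backward edges are ascending.

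It remains to check the edges that leave the bound. At the end of $Z$, this edge retraces $Z$ and is ascending. At each later vertex, it follows one of three kinds of line:

- the line $S=0$, on which $t$ decreases;
- a level line of the argument of $a^+$;
- the zero line of the argument of $g_3$.

In each case $u$ is constant and $dt\le(0.02+o(1))|dv|$. Moreover, $dv-2\,dh=(1+o(1))|dv|$, which also holds at the lower bound when $\beta<0$. Therefore

$$df\ge(0.2-0.06-o(1))|dv|>0 .$$

The run stays on the bound and leaves the stage as claimed. □

Repeating the test cancels the errors in the core.

**Theorem 4.2** *The run reaches $\theta=0$ with all stages finished and with*

$$|u_p|\le2\delta(2/3)^B,\qquad p=1,\dots,2k. \tag{10}$$

*Proof* We use induction on $p$. When stage $\nu(p,1)$ is entered, $\ell_{p,1}\approx6$, $d_j\approx1$, and the preceding core arguments satisfy (10). Hence $|u_p|\le2\delta$.

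Put $\lambda_i=\delta(2/3)^{i-1}$. If $|u_p|\le2\lambda_i$ on entering stage $\nu(p,i)$, then (7) gives

$$|u_p|\le(1+o(1))\lambda_i\le2\lambda_{i+1}$$

on leaving it. After $B$ stages (10) holds, and by Theorem 4.1 the later stages do not change $u_p$. □

### 4.3 Number of Pivots

We can now establish the main result.

*Proof of Theorem 2.1* Part (i) is contained in Lemma 3.2. For (ii), consider the run after $\theta=0$.

All stages are finished, so the core depends on $t$ only through $e_2$ and $e_3$. From (4) and (P2), $\sum_p|du_p|\le\delta|dt|$. The slope of $f$ in $t$ is therefore negative. By Lemma 4.1, the only improving edge at each vertex is the one that increases $t$, and all the others are ascending. The run continues in this way until the argument of $e_0$ vanishes, at $\theta\approx4$.

Let $J$ be the part of this route with $\theta\ge5/2$. On $J$, the output $e_2$ is a constant $\approx1$, while $e_3$ grows from $0$ to $\approx1$. Put

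$$\alpha_j=\delta\,400^{-j},\qquad \gamma_j=G_j/\alpha_j,\qquad j=0,\dots,k.$$

Since $(3/2)^{15}>400$, the bound in (10) is $o(\alpha_k)$. Subtract from (4) its value at $\theta=0$. The perturbed constant term, the ladder term, and the terms $r,s$ cancel exactly. Using (10) and (P2), we obtain on $J$

$$\frac{u_p}{\alpha_j}=(-1)^p\big((4+o(1))\gamma_{j-1}-2+o(1)\big),\qquad p\in\{2j-1,2j\}. \tag{11}$$

Call a subinterval of $J$ a *$j$-passage* if $\gamma_j\le1/8$ at one end and $\gamma_j\ge7/8$ at the other. Since $\gamma_0=e_3$, the interval $J$ is a $0$-passage.

Consider a $(j-1)$-passage. By (11), at the end where $\gamma_{j-1}\le1/8$ we have $u_{2j}<0$ and $u_{2j-1}>\alpha_j$. At the other end, $u_{2j}>\alpha_j$. Thus $\gamma_j>1$ at both ends, and $u_{2j}=0$ at some interior point. At that point (11) gives $\gamma_{j-1}\approx1/2$ and $u_{2j-1}/\alpha_j\approx0$, so $\gamma_j\le1/8$. Hence the interval splits into two $j$-passages.

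It follows that $J$ splits into $2^{k-1}$ consecutive $(k-1)$-passages. The argument $u_{2k}$ has strictly alternating signs at their endpoints. No edge contains both a point with $u_{2k}>0$ and a point with $u_{2k}<0$, so the run makes at least $2^{k-1}$ pivots. Finally, $k-1\ge\sqrt n/19$ for large $k$, because $330<19^2$. □

## 5 Consequences and Concluding Remarks

Theorem 2.1 covers all admissible perturbations outside a null set. It therefore applies directly to random ones.

**Corollary 5.1** *In the problem of Theorem* 2.1*, add independent centered Gaussian variables of standard deviation $\sigma$, $0<\sigma\le n^{-12}$, to all entries of $c,q,b$ and to the nonzero entries of $M,N,A$. With probability $1-O(ne^{-n^2/2})$, every run of* CASET *from a vertex of $K_y$ makes at least $2^{\sqrt n/19}$ pivots. In this model, no choice of starting vertex and pivot rule has an expected number of pivots polynomial in $n$ and $1/\sigma$.*

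*Proof* Each of the $O(n)$ perturbations exceeds $n^{-11}$ in absolute value with probability at most $2e^{-n^2/2}$. Nondegeneracy holds with probability one. For the last statement, take $\sigma=n^{-12}$. □

A *branch* of (1) is the polyhedron obtained by fixing one variable of each complementary pair at zero. A *branch method* repeatedly selects a branch containing the current point and moves to a minimizer over that branch. The randomized branch-LP descent algorithm of [6] is an example. Solving a whole linear program per iteration does not avoid the lower bound.

**Corollary 5.2** *Under the hypotheses of Theorem* 2.1(ii)*, every branch method started at a vertex of $K_y$ needs at least $2^{k-1}$ iterations to reach a strongly stationary point.*

*Proof* Suppose that the current point is a vertex reached by some run of CASET. The simplex method on the selected branch, started there, extends this run and stops at an optimal vertex of the branch.

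Before the end of $J$, every edge at a visited vertex has nonzero slope, as shown in Sect. 4. Hence, unless the run has already traversed $J$, this optimal vertex is the unique minimizer and is the next iterate. By induction, the branch method follows a run of CASET, and it cannot reach a strongly stationary point before that run has traversed $J$. The argument $u_{2k}$ cannot take both signs within one branch, so at least $2^{k-1}$ iterations are needed. □

These results concern methods that follow improving edges or minimize over incident branches. They do not show that finding a strongly stationary point is hard for every algorithm. In our example, one such point is obtained directly by making the argument of $e_0$ zero and putting $y_1,\dots,y_L$ at bounds.

The proof also uses the sparsity of the matrices, since a finished stage must have a locally constant effect on the core. We have not determined whether a superpolynomial bound for every pivot rule survives when the zero entries are perturbed as well. For sparsity-preserving perturbations, nondegeneracy and a well-conditioned positive definite lower level together guarantee finite termination of CASET but no polynomial bound on its iterations.
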